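\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The Minimax Rate for Large Factor Volatility Matrices\\ under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators of a large volatility matrix are usually built one entry at a time. For $p$ assets with $n$ noisy prices each and only $2\alpha<4$ moments, the available rate is $(n^{-1/2}\log p)^{(\alpha-1)/\alpha}$, where $\alpha$ is the index of the heaviest-tailed asset. We determine the minimax rate for the factor volatility matrix when heavy tails may come from the volatility, the microstructural noise, and the waiting times between trades. The upper and lower bounds match, including logarithms, for every admissible set of observation times. Heavy tails of idiosyncratic returns and of asset-specific waiting times do not enter the rate. Market-wide bursts do enter, but their cost decreases polynomially in $p$, down to an explicit floor. For example, with three moments and weak cross-sectional dependence, the light-tailed rate $n^{-1/4}\sqrt{\log p}$ is attained once $p\ge\sqrt n$, although no estimator based on a pair of assets can beat $n^{-1/6}$. We also show that a burst of volatility cannot always be distinguished from a burst of noise, and we find the exact price of not knowing which of them causes the heavy tails.
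\end{abstract}

\section{Introduction}

Measuring risk and choosing portfolios over many assets require an estimate of their integrated volatility matrix. From $n$ noisy high-frequency prices, a single entry can be estimated at the rate $n^{-1/4}$, for instance by the multi-scale method (Zhang, 2006) or by pre-averaging (Jacod et al., 2009). This rate is optimal (Gloter and Jacod, 2001). For $p$ assets with light tails, the corresponding uniform rate is $n^{-1/4}\sqrt{\log p}$ (Tao et al., 2013). The estimated entries are then regularized under an approximate factor model, most often by the POET method (Fan et al., 2013; A\"it-Sahalia and Xiu, 2017).

Stock returns, however, have heavy tails. Fan and Kim (2018) kept the light-tailed rate under four moments. Shin, Kim and Fan (2021), hereafter SKF, documented that four moments often fail, to a degree that varies over assets and days. When asset $i$ has $2\alpha_i$ moments and $\alpha_{\min}=\min_i\alpha_i\in(1,2]$, their adaptive robust pre-averaging estimator has the uniform rate
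\begin{equation}\label{skf}
(n^{-1/2}\log p)^{(\alpha_{\min}-1)/\alpha_{\min}},
\end{equation}
which is passed on to POET.

Two questions remain. The first is whether \eqref{skf} is the true cost of heavy tails. The lower bounds of SKF concern the noise bias, and the sum of the volatility and that bias. In both proofs the competing hypotheses have the same price process, so neither bounds the error for the volatility itself. The second question is raised in their conclusion and concerns the source of the heavy tails. Besides i.i.d.\ noise and jumps, they may come from long waits between trades, from episodes of large noise, or from bursts of volatility (Christensen et al., 2014). What does each source cost, and can the data tell them apart?

In this paper, we answer these questions for the factor volatility matrix, which is the dominant part of a large volatility matrix. Let $\alpha$ be the tail index of the spot variance of the factors, and $\beta$ that of the conditional variance of the noise. Let $\nu$ and $s$ measure the cross-sectional dependence of the noise and of the idiosyncratic returns. We prove that the minimax rate in the maximum norm is
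\begin{equation}\label{rate}
R(\alpha,\beta)=\frac{\sqrt{\log p}}{n^{1/4}}+\sqrt{\frac sp}
+\max\Big\{\Big(\frac{\nu}{np}\Big)^{\gamma},\,n^{-(1-1/\alpha)}\Big\},
\qquad \gamma=\frac{1-1/\alpha}{2-1/\alpha+1/\beta}.
\end{equation}
The first two terms are already present in Gaussian models, and the third is the whole cost of heavy tails. When $\alpha=\beta$, we have $\gamma=(\alpha-1)/(2\alpha)$. Thus the exponent of SKF does appear, but it applies to the pooled sample size $np/\nu$ and carries no $\log p$. Idiosyncratic returns need only a finite variance, and each asset may stop trading for a fixed fraction of the day. Moreover, knowing that just one of volatility and noise is heavy-tailed, without knowing which, gives no better rate than allowing both.

Our estimator works on two time scales. On the coarse scale, it estimates the loadings by an instrumental variable regression with a severely truncated instrument. The truncation affects both sides of the regression equally, so its bias cancels. On a finer scale, it pools all assets to resolve bursts that no single asset can resolve.

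Several ingredients are borrowed. Truncation follows Catoni (2012) and SKF. Instrumental variables in factor analysis go back to Madansky (1964), and diversified weights formed from earlier data appear in Fan and Liao (2022). Products of nested returns follow Zhou (1996) and Hayashi and Yoshida (2005). One lower bound hides a shift behind a rare event, as in Bahadur and Savage (1956) and Devroye et al.\ (2016). Among related results, Ding and Zheng (2024) obtain sub-Gaussian rates with $2+\varepsilon$ moments for elliptical factor models without microstructural noise. Fan and Kim (2019) and Kong et al.\ (2025) use the low-rank structure to handle non-synchronous trading. To our knowledge, the minimax rate under heavy-tailed volatility and noise has not been determined before.

Section \ref{s2} describes the model, and Section \ref{s3} constructs the estimator. Section \ref{s4} states the matching bounds. Section \ref{s5} treats the full volatility matrix and adaptation to the tail indices. Section \ref{s6} concludes, and the Appendix contains the proofs.

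\section{The model setup}\label{s2}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_r(\cdot)$ for the $r$-th largest singular value. Fix integers $r\ge1$ and $L\ge(r+2)^2$, and a number $\alpha_0\in(1,2]$. Positive constants $C,c$ depend only on $(r,L,\alpha_0)$ and may change from line to line.

The true log-prices of $p$ assets follow
\begin{equation}\label{model}
X(t)=X(0)+\int_0^t\mu(u)\,du+BF(t)+J(t)+U(t),\qquad 0\le t\le1 .
\end{equation}
Here $B$ is an unknown non-random $p\times r$ matrix with rows $b_i^\top$. The latent factor $F$ is a continuous martingale in a filtration $(\FF_t)$, with $F(0)=0$ and $d\langle F\rangle_t=\vartheta(t)\,dt$. The process $J$ of market-wide jumps is piecewise constant, with at most $L$ jump times and arbitrary jump vectors. The idiosyncratic part $U$ is a square-integrable martingale, which may have jumps of any activity. Our target is the factor volatility matrix
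\[
\Theta=B\langle F\rangle_1B^\top .
\]

Divide the day into the cells $((j-1)/n,j/n]$, $j=1,\dots,n$. If asset $i$ trades in cell $j$, we observe one price
\begin{equation}\label{obs}
Y_{ij}=X_i(\tau_{ij})+\epsilon_{ij},
\end{equation}
at a time $\tau_{ij}$ in that cell. Otherwise the asset \emph{misses} the cell, and we put $\epsilon_{ij}=0$. The observation times, called the \emph{design}, are non-random. When no cell is missed, this is the generalized sampling scheme of A\"it-Sahalia et al.\ (2010), which SKF use.

\section{Pooled instrumented pre-averaging estimator}\label{s3}

Give cell $j$ the color $j\bmod 3$. Colors 1 and 2 are used for the loadings and color 0 for the factors. For a scalar or vector $v$, let $\psi_\theta(v)=v\min(1,\theta/|v|)$. This map is 1-Lipschitz and satisfies
\begin{equation}\label{psi}
|\psi_\theta(v)-v|\le\min\{|v|,|v|^2/\theta\}.
\end{equation}

\paragraph{Pre-averaging.}
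Put $m=\lfloor\sqrt n\rfloor$, $g=6m/n$ and $K=\lfloor 1/(2g)\rfloor$. Consider the windows $I_k=((k-1)g,kg]$, $k=1,\dots,2K$. The first $K$ windows form the \emph{morning} and the others the \emph{afternoon}. Each half of a window contains $m$ cells of each color.

For a set $D$ of assets, keep the cells of color 1 in which all members of $D$ trade. For $i\in D$, let $x^D_{ik}$ be the mean of $Y_{ij}$ over the kept cells in the second half of $I_k$, minus the corresponding mean in the first half. Set $x^D_{ik}=0$ if either half has fewer than $m/2$ kept cells. Define $y_{ik}$ in the same way with color 2 and $D=\{i\}$, and let $y_k=(y_{1k},\dots,y_{pk})^\top$.

\paragraph{Loadings.}
For constants $\theta_1,\theta_2$, let $W$ be the $p\times K$ matrix with columns
\[
W_k=p^{-1/2}\,\psi_{\theta_1\sqrt g}\,(p^{-1/2}y_k),\qquad k\le K.
\]
These are diversified portfolios, since $|W|^2\le\theta_1^2/p$. Their truncated afternoon returns are the instruments:
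\begin{equation}\label{M}
z_k=\psi_{\theta_2\sqrt g}\,(W^\top y_k),\qquad
M_i^D=\sum_{k=K+1}^{2K}\psi_{1/\sqrt{\log p}}\,(x^D_{ik})\,z_k\in\mathbb R^K .
\end{equation}
Choose a set $P$ of $r$ assets that maximizes $\sigma_r([M_j^P]_{j\in P})$. For each $i$, take $D=P\cup\{i\}$, and let $\hat b_i\in\mathbb R^r$ be the least squares coefficient of $M_i^D$ on the $K\times r$ matrix $[M_j^D]_{j\in P}$. Let $\hat B$ have rows $\hat b_i^\top$.

\paragraph{Pooling.}
Choose a set $A$ of assets and a bandwidth $h$ such that $m_h=nh/3$ is a positive integer. Block $l$ is the interval $((l-1)h,lh]$. Let $\bar Y_{il}$ be the mean of the color 0 observations of asset $i$ in block $l$. Let $S_k$ consist of the assets in $A$ with at least $m_h/2$ such observations in each of the blocks $k-3,\dots,k+1$. For $l$ in this range, define the cross-sectional regression
\[
Z_{k,l}=\Big(\sum_{i\in S_k}\hat b_i\hat b_i^\top\Big)^{-1}\sum_{i\in S_k}\hat b_i\bar Y_{il}.
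\]
For $5\le k\le k_1:=\lfloor1/h\rfloor-1$, put
\begin{equation}\label{Q}
Q_k=(Z_{k,k+1}-Z_{k,k-2})\big\{(Z_{k,k}-Z_{k,k-3})-(Z_{k-1,k-1}-Z_{k-1,k-3})\big\}^\top .
\end{equation}
The two vectors in this product use disjoint blocks, so the noise causes no bias and its covariance need not be estimated. The reference block $k-3$ allows the set of assets to change with $k$.

Let $\sum'$ denote the sum that omits the $5L$ terms of largest norm. The pooled instrumented pre-averaging (PIP) estimator is
\begin{equation}\label{PIP}
\hat\Theta=\hat B\,\frac{Q+Q^\top}{2}\,\hat B^\top,\qquad Q=\sum\nolimits'_kQ_k .
\end{equation}
We set $\hat\Theta=0$ if one of the required inverses does not exist.

\section{Theoretical properties of the PIP estimator}\label{s4}

We first describe the dependence structure. Let $s\ge1$ and $\nu\in\{1,\dots,p\}$. Inequalities between random quantities in the assumptions hold almost surely.

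\begin{assumption}\label{a1}~
\begin{enumerate}
\item[(a)] $\max_i|b_i|\le L$. The matrices $B^\top B/p$, $\langle F\rangle_{1/2}$ and $\langle F\rangle_1-\langle F\rangle_{1/2}$ have all eigenvalues at least $1/L$.
\item[(b)] There is a $\sigma$-field $\GG$ for which $X(0),\mu,F,J$ are measurable. Conditionally on $\GG$, the process $U$ is a martingale, the vectors $\epsilon_j=(\epsilon_{1j},\dots,\epsilon_{pj})^\top$ are centered, and $U,\epsilon_1,\dots,\epsilon_n$ are independent.
\item[(c)] Conditionally on $\GG$, $|d\langle U_i,U_j\rangle_t|\le\varsigma_{ij}(t)\,dt$ for $\GG$-measurable functions $\varsigma_{ij}$. The matrix $\bar\Sigma=(\int_0^1\varsigma_{ij}\,dt)_{i,j}$ satisfies $\max_i\bar\Sigma_{ii}\le L$ and $\|\bar\Sigma\|_2\le s$.
\item[(d)] With $\eta_{ij}=\E(\epsilon_{ij}^2\mid\GG)$, we have $\mathrm{Cov}(\epsilon_j\mid\GG)\preceq\nu\,\mathrm{diag}(\eta_{1j},\dots,\eta_{pj})$.
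\end{enumerate}
\end{assumption}

\begin{remark}
Part (b) allows leverage in the factors. It also allows the laws of $U$ and of the noise to depend on the factor path. It excludes feedback from idiosyncratic shocks into the drift, the factors and the noise law. SKF need neither this exclusion nor square-integrable idiosyncratic jumps, but they assume bounded volatility and i.i.d.\ noise. Part (c) is a bounded eigenvalue condition in the spirit of Chamberlain and Rothschild (1983). Part (d) always holds with $\nu=p$. In the noise model of SKF, it holds with $\nu$ equal to the largest number of assets sharing a time stamp.
\end{remark}

The next assumption treats the three sources of heavy tails. Let $\alpha\in[\alpha_0,2]$ and $\beta\in[1,2]$, and let $\kappa>0$ be the constant provided by Theorem \ref{t1}.

\begin{assumption}\label{a2}~
\begin{enumerate}
\item[(a)] The process $\lambda(t)=\tr\vartheta(t)+\max_i|\mu_i(t)|$ satisfies $\int_0^1\lambda(t)^\alpha dt\le L$.
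\item[(b)] $n^{-1}\sum_j\eta_{ij}\le L$ for all $i$, and $n^{-1}\sum_j\eta_{ij}^\beta\le L$ for $i\in A$. The set $A$ omits at most $\kappa p$ assets.
\item[(c)] Each asset misses at most $\kappa n$ cells, and each cell is missed by at most $\kappa p$ assets.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts (a) and (b) are pathwise versions of $2\alpha$ moments for factor returns and $2\beta$ moments for the noise. As in SKF, the indices are capped at 2. Only the conditional variance of the noise is restricted. Hence bounded drift and volatility, with i.i.d.\ noise of bounded variance, correspond to $\alpha=\beta=2$.
\end{remark}

\begin{remark}
Part (c) permits asset-specific gaps whose length does not shrink with $n$, so the number of refresh times may stay bounded. Market-wide gaps are covered by part (a). Indeed, if the cells have unequal lengths $\Delta_j$, the time change that equalizes them multiplies $\lambda$ by $n\Delta_j$ on cell $j$. For bounded $\lambda$, part (a) then follows from a bound on $n^{-1}\sum_j(n\Delta_j)^\alpha$.
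\end{remark}

Given a design and $(s,\nu,A)$, let $\PP(\alpha,\beta)$ be the class of models \eqref{model}--\eqref{obs} satisfying Assumptions \ref{a1} and \ref{a2}. By Jensen's inequality, the class grows when $\alpha$ or $\beta$ decreases. Throughout, $n,p\to\infty$ and
\[
\delta:=n^{-1/4}\sqrt{\log p}+\sqrt{s/p}\to0 .
\]
All limits and $O_P$ statements are uniform over the class, the design and $(\alpha,\beta,\nu,A)$.

The first theorem shows that the tails do not affect the rate for the loadings.

\begin{thm}\label{t1}
(Loadings) There are $\kappa,\theta_1,\theta_2>0$, depending only on $(r,L,\alpha_0)$, such that the following holds over $\PP(\alpha_0,1)$ with probability tending to one. The matrix $H=[b_j]_{j\in P}$ satisfies $\sigma_r(H)\ge c$, and
\[
\max_{1\le i\le p}|H\hat b_i-b_i|\le C\delta .
\]
\end{thm}

We use these constants from now on. Define
\[
h_*=\max\big\{(\nu/(np))^{1/(2-1/\alpha+1/\beta)},\,1/n\big\},
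\]
so that $h_*\le n^{-1/3}$ and $R(\alpha,\beta)=\delta+h_*^{1-1/\alpha}$.

\begin{thm}\label{t2}
(Upper bound) If $h\to0$, then over $\PP(\alpha,\beta)$,
\begin{equation}\label{upper}
\|\hat\Theta-\Theta\|_{\max}=O_P\Big(\delta+h^{1-1/\alpha}+\frac{\nu}{np}\,h^{-1-1/\beta}\Big).
\end{equation}
In particular, $h=3\lceil nh_*\rceil/n$ gives $\|\hat\Theta-\Theta\|_{\max}=O_P(R(\alpha,\beta))$.
\end{thm}

The next theorem shows that no term can be improved, by any estimator, for any single design.

\begin{thm}\label{t3}
(Lower bound) For every design and all sufficiently large $n$,
\begin{equation}\label{lower}
\inf_{\tilde\Theta}\ \sup_{\PP(\alpha,2)\cup\PP(2,\beta)}\Pr\big\{\|\tilde\Theta-\Theta\|_{\max}\ge cR(\alpha,\beta)\big\}\ge\frac14,
\end{equation}
where the infimum is over all functions of the observations. Suppose further that $h_*>1/n$, and that either $\nu=1$ or all $\tau_{ij}=j/n$. Then \eqref{lower} also holds with the supremum taken over the members of $\PP(\alpha,\beta)$ that have Gaussian noise, non-random volatility and no jumps.
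\end{thm}

Since $\PP(\alpha,2)\cup\PP(2,\beta)\subset\PP(\alpha,\beta)$, the minimax rate over $\PP(\alpha,\beta)$ is $R(\alpha,\beta)$.

\begin{remark}
Let $\alpha=\beta$. When $\nu=p$, the cost of heavy tails is $n^{-(\alpha-1)/(2\alpha)}$, the power of $n$ in \eqref{skf}. The cost falls as $p/\nu$ grows, and it reaches the square of that value at $p/\nu=n$. In particular,
\[
R(\alpha,\alpha)\asymp\delta\qquad\text{if }\ \alpha\ge\tfrac43\ \text{ and }\ p/\nu\ge n^{(2-\alpha)/(2\alpha-2)} .
\]
For three moments, $\alpha=3/2$, the last condition is $p/\nu\ge\sqrt n$.
\end{remark}

\begin{remark}
Suppose each asset has its own known noise index $\beta_i$. Then Theorem \ref{t2} applies with $\beta$ equal to their lower $\kappa$-quantile. The proof of Theorem \ref{t3} uses heavy-tailed noise on only $\lceil p/L\rceil$ freely chosen assets, so it applies with the $(1/L)$-quantile. The rate therefore lies between those of two fixed quantiles, whatever the smallest index is.
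\end{remark}

\section{Application to large volatility matrix estimation}\label{s5}

\subsection{The integrated volatility matrix}

Since $U$ is a martingale given the continuous path $F$, their covariation is zero. The integrated volatility matrix of $X$ is thus $\Gamma=\Theta+\Sigma$, where $\Sigma$ is the quadratic variation of the continuous part of $U$.

\begin{proposition}\label{p1}
Take $h=3\lceil nh_*\rceil/n$. Over $\PP(\alpha,\beta)$,
\[
p^{-1}|\hat\Theta-\Gamma|+\max_{i,j:\,\Sigma_{ij}=0}|\hat\Theta_{ij}-\Gamma_{ij}|=O_P(R(\alpha,\beta)).
\]
In contrast, let $\tilde\Gamma_{ij}$ be any estimator that uses only the observations of assets $i$ and $j$. For large $n$, there is a model in $\PP(\alpha,\beta)$ with $\Sigma=0$ under which $|\tilde\Gamma_{ij}-\Gamma_{ij}|\ge cn^{-\gamma}$ with probability at least $1/4$.
\end{proposition}

Thus, when $R(\alpha,\beta)=o(n^{-\gamma})$, the covolatility of two assets can be estimated at a strictly faster rate with the help of the others. This gain cannot be obtained by passing entrywise error bounds through POET.

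\subsection{Adaptation to the tail indices}

\begin{thm}\label{t4}~
\begin{enumerate}
\item[(a)] The PIP estimator with $h=3\lceil\sqrt{n\nu/p}\,\rceil/n$ attains the minimax rate over $\PP(\alpha,\alpha)$ for all $\alpha\in[\alpha_0,2]$ simultaneously.
\item[(b)] The minimax rate over $\PP(\alpha_1,\beta_1)\cup\PP(\alpha_2,\beta_2)$ is $R(\alpha_1\wedge\alpha_2,\beta_1\wedge\beta_2)$.
\end{enumerate}
\end{thm}

By part (a), a tail index shared by volatility and noise need not be estimated. Part (b) gives the price of not knowing the source of the heavy tails. For example, let $p=\nu=n$, $s=1$ and $\alpha_0\le3/2$. If only the volatility has index $3/2$, the rate is $R(3/2,2)\asymp n^{-2/11}$. If only the noise has index $3/2$, it is $R(2,3/2)\asymp n^{-3/13}$. If one of these holds but we do not know which, the rate is $n^{-1/6}$, slower than both. No preliminary estimate of the tail indices can remove this loss.

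\section{Conclusion}\label{s6}

We have found the minimax rate for a large factor volatility matrix under heavy tails, together with an estimator that attains it. Heavy tails of idiosyncratic returns and asset-specific waiting times leave the rate unchanged. The cost of market-wide bursts is governed by the pooled sample size, and it cannot be reduced by trying to learn their source.

The results have some limits. The constants $\kappa,\theta_1,\theta_2$ come from the proof and have not been calibrated, and we report no numerical study. Indices above 2, market-wide jumps of infinite activity, weak factors, and feedback from idiosyncratic shocks into the factors require further work. We have also not studied the estimation of $\Sigma$ or $\Gamma^{-1}$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
A\"it-Sahalia, Y., Fan, J. and Xiu, D. (2010). High-frequency covariance estimates with noisy and asynchronous financial data. \emph{J. Amer. Statist. Assoc.} 105.

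A\"it-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. \emph{J. Econometrics} 201.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51.

Christensen, K., Oomen, R. and Podolskij, M. (2014). Fact or friction: jumps at ultra high frequency. \emph{J. Financial Economics} 114.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.

Ding, Y. and Zheng, X. (2024). Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\varepsilon$th moment. arXiv:2406.18347.

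Fan, J. and Kim, D. (2018). Robust high-dimensional volatility matrix estimation for high-frequency factor model. \emph{J. Amer. Statist. Assoc.} 113.

Fan, J. and Kim, D. (2019). Structured volatility matrix estimation for non-synchronized high-frequency financial data. \emph{J. Econometrics} 209.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. Roy. Statist. Soc. B} 75.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Statist.} 5.

Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11.

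Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119.

Kong, X., Liu, C. and Wu, B. (2025). Data synchronization at high frequencies. arXiv:2507.12220.

Madansky, A. (1964). Instrumental variables in factor analysis. \emph{Psychometrika} 29.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Shin, M., Kim, D. and Fan, J. (2021). Adaptive robust large volatility matrix estimation based on high-frequency financial data. arXiv:2102.12752.

Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional It\^o processes with measurement errors. \emph{Ann. Statist.} 41.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

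Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12.

Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. \emph{J. Bus. Econom. Statist.} 14.
\par}

\appendix
\section{Appendix}

Besides the Burkholder--Davis--Gundy (BDG) inequality, we use two inequalities for martingale differences $\xi_k$. If they are real and $1\le a\le2$, then $\E|\sum\xi_k|^a\le2\sum\E|\xi_k|^a$ (von Bahr and Esseen, 1965). If they take values in a Euclidean space of any dimension, $|\xi_k|\le a$, and their conditional second moments sum to at most $v$, then (Pinelis, 1994, Theorem 3.4)
\begin{equation}\label{pin}
\Pr\Big\{\Big|\sum\xi_k\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).
\end{equation}

By H\"older's inequality, the integral of $\lambda$ over a set of measure $u$ is at most $Lu^{1-1/\alpha}$. Suppose $\Lambda_k$ are the integrals of $\lambda$ over intervals of length $u$ that cover each point at most five times. Then Jensen's inequality and $\alpha\le2$ give
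\begin{equation}\label{lam}
\sum_k\Lambda_k^\alpha\le Cu^{\alpha-1},\qquad
\sum_k\Lambda_k^2\le\Big(\sum_k\Lambda_k^\alpha\Big)^{2/\alpha}\le Cu^{2-2/\alpha}.
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

In this subsection $\alpha=\alpha_0$, $q=(1+\alpha)/2$ and $\Lambda_k=\int_{I_k}\lambda$. The sets $D$ have at most $r+1$ members. Note that $g\asymp1/m\asymp n^{-1/2}$, so $g\log p\le C\delta^2$.

Let $\omega_k=\sup_{t,t'\in I_k}|F(t)-F(t')|$ be the oscillation of $F$ on $I_k$. Split $I_k$ into $2m$ consecutive triples of cells, and let $\varrho_k$ be $m^{-1}$ times the sum of the oscillations of $F$ on these triples. Let $f_k$ be the time average of $F$ over the second half of $I_k$ minus that over the first half. Then $|f_k|\le\omega_k$ and $f_k=\int_{I_k}\phi\,dF$, where $\phi$ is the tent function of height one on each window.

\begin{lemma}\label{l1}
There are a constant $c_0>0$ and an event $\mathcal E\in\GG$, of probability tending to one, on which
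\[
\sum_k\omega_k^{2q}\le Cg^{q-1},\quad \sum_k\varrho_k^2\le g\log p,\quad
\sum_{k\le K}f_kf_k^\top\succeq c_0I,\quad \sum_{k>K}f_kf_k^\top\succeq c_0I .
\]
\end{lemma}

\begin{proof}
Let $v_k=\int_{I_k}\tr\vartheta$, and let $\chi_k$ stand for either $v_k$ or $\omega_k^2$. BDG and \eqref{lam} give $\sum_k\E\chi_k^\alpha\le Cg^{\alpha-1}$. By the von Bahr--Esseen inequality,
\[
\E\Big|g^{1-q}\sum_k\big\{\chi_k^q-\E(\chi_k^q\mid\FF_{(k-1)g})\big\}\Big|^{\alpha/q}\le Cg^{\alpha/q-1}\to0 .
\]
The conditional BDG inequality gives $\E(\omega_k^{2q}\mid\FF_{(k-1)g})\le C\,\E(v_k^q\mid\FF_{(k-1)g})$. Hence
\[
g^{1-q}\sum_k\omega_k^{2q}\le Cg^{1-q}\sum_kv_k^q+o_P(1)\le C\int_0^1\lambda^q+o_P(1),
\]
which proves the first bound. The Cauchy--Schwarz and Doob inequalities give $\E\sum_k\varrho_k^2\le C/m$. The second bound follows from Markov's inequality, since $p\to\infty$.

On either half of the day, $\sum_k(f_kf_k^\top-\int_{I_k}\phi^2\vartheta)$ is a sum of martingale differences. Its second moment is at most $C\,\E\sum_k\Lambda_k^2\to0$. The union of $\{\phi<u\}$, $(Kg,1/2]$ and $(2Kg,1]$ has measure at most $u+3g$. For a small constant $u$ and large $n$, the integral of $\lambda$ over this union is at most $1/(2L)$. Assumption \ref{a1}(a) then gives $\sum_k\int_{I_k}\phi^2\vartheta\succeq u^2I/(2L)$ on either half.
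\end{proof}

We now condition on $\GG$ and work on $\mathcal E$. The first bound of Lemma \ref{l1} implies that, for every $T\ge1$,
\begin{equation}\label{ui}
\sum_k\omega_k^2\le C,\qquad \max_k\omega_k=o(1),\qquad
\sum_k\omega_k^2\,\mathbf 1(\omega_k>T\sqrt g)\le CT^{1-\alpha}.
\end{equation}
Let $\E_k$ denote expectation given $\GG$ and the history of $U$ and of the noise up to time $(k-1)g$. Call a window \emph{clean} if $J$ does not jump in it, and write $\sum^\circ$ for a sum restricted to clean windows. At most $L$ windows are not clean.

In a clean window, write $x^D_{ik}=a^D_{ik}+u^D_{ik}+e^D_{ik}$, where the terms come from $X-U$, $U$ and the noise. The first is $\GG$-measurable, and $|a^D_{ik}|\le L\omega_k+\Lambda_k$. The second is the integral against $U_i$ of a non-random function on $I_k$ with values in $[0,1]$. The third is a combination of independent noises with coefficients at most $2/m$ in absolute value. The last two terms are centered under $\E_k$, and
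\begin{equation}\label{energy}
\sum_k\nolimits^\circ\big\{(a^D_{ik})^2+\E_k(u^D_{ik})^2+\E_k(e^D_{ik})^2\big\}
\le C+\bar\Sigma_{ii}+\frac4{m^2}\sum_j\eta_{ij}\le C .
\end{equation}
The same decomposition and bound hold for $y_{ik}$.

Define $f_k^D$ like $x^D_{ik}$, with $F(j/n)$ in place of $Y_{ij}$. Let $\pi_k^D$ be the fraction of the cells of $I_k$ that are missed by some member of $D$. Then $|f_k^D|\le\omega_k$ and
\begin{equation}\label{timing}
|a^D_{ik}-b_i^\top f_k^D|\le2L\varrho_k+\Lambda_k\quad(k\text{ clean}),\qquad
|f_k^D-f_k|\le\varrho_k+C\omega_k\pi_k^D .
\end{equation}
For the second bound, replacing the time averages by means over one point of each triple costs $\varrho_k$. Deleting a fraction $u$ of the points of a half window moves their mean by at most $u\omega_k$. If more than half of them are deleted, then $f_k^D=0$ and $\pi_k^D\ge1/12$, so the bound still holds.

Assumption \ref{a2}(c) gives $g\sum_k\pi_k^D\le(r+1)\kappa$ and $p^{-1}\sum_i\pi_k^{\{i\}}\le\kappa$. Combine these with \eqref{lam}, \eqref{ui}, \eqref{timing} and the analogue of \eqref{timing} for color 2. We obtain, uniformly in $D$,
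\begin{equation}\label{approx}
\begin{split}
\sum_k|f_k^D-f_k|^2&\le C(T^2\kappa+T^{1-\alpha})+o(1),\\
p^{-1}\sum_k\nolimits^\circ|\E_ky_k-Bf_k|^2&\le C\kappa+o(1).
\end{split}
\end{equation}

\begin{lemma}\label{l2}
Let $\varepsilon>0$. The following holds on $\mathcal E$ if $\theta$ and $n$ are large enough and $\kappa$ is small enough, given $\varepsilon$. Let $k$ range over the morning or over the afternoon. Let $V$ be a matrix with $p$ rows, known at the start of that period, with $\|V\|_2\le p^{-1/2}$. Then, for all $D$,
\[
\Big|\sum_k\nolimits^\circ\E_k\big[\psi_{\theta\sqrt g}(V^\top y_k)\big](f_k^D)^\top-V^\top B\sum_kf_kf_k^\top\Big|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $t_k^2=\E_k|V^\top y_k|^2$, so that $\sum^\circ t_k^2\le C$ by \eqref{energy}. We change the first sum in four steps. Replacing $f_k^D$ by $f_k$ costs $C(T^2\kappa+T^{1-\alpha})^{1/2}+o(1)$, by \eqref{approx} and the Cauchy--Schwarz inequality. By \eqref{psi} and \eqref{ui}, removing $\psi$ costs at most
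\[
\sum_k\nolimits^\circ\omega_k\min\Big\{t_k,\frac{t_k^2}{\theta\sqrt g}\Big\}\le\frac{CT}\theta+CT^{(1-\alpha)/2},
\]
where we split the sum according to whether $\omega_k\le T\sqrt g$. Replacing $\E_ky_k$ by $Bf_k$ costs $C\sqrt\kappa+o(1)$. Restoring the windows that are not clean costs $C\max_k\omega_k^2=o(1)$. Now choose $T$ large, and then $\theta$ large and $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: the instruments are relevant.}
Apply Lemma \ref{l2} to the morning, with $V=p^{-1/2}I$ and $D=\{1\}$, and multiply on the left by $p^{-1/2}B^\top$. This gives
\[
\Big|\sum_{k\le K}\nolimits^\circ\E_k[B^\top W_k](f_k^D)^\top-\frac{B^\top B}p\sum_{k\le K}f_kf_k^\top\Big|\le L\varepsilon .
\]
The second matrix has $\sigma_r\ge c_0/L$. Take $\varepsilon=c_0/(4L^2)$, which fixes $\theta_1$. Removing $\E_k$ adds a sum of martingale differences with second moment at most $L^2\theta_1^2g\sum_k\omega_k^2\to0$. The first matrix then becomes $B^\top W$ times a $K\times r$ matrix of norm at most $C$. Hence $\sigma_r(W^\top B)\ge c_1$ for a constant $c_1>0$, with probability tending to one.

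Define the $K\times r$ matrices
\[
G_D=\sum_{k>K}\nolimits^\circ\E_k[z_k](f_k^D)^\top .
\]
Apply Lemma \ref{l2} to the afternoon, with $V=W/\theta_1$, $\theta=\theta_2/\theta_1$ and $\varepsilon=c_0c_1/(2\theta_1)$. This fixes $\theta_2$ and $\kappa$, and for later use we also require $\kappa\le1/(22L^3)$. We conclude that, for all $D$ simultaneously,
\begin{equation}\label{rel}
\sigma_r(G_D)\ge c_0c_1/2,\qquad |G_D|\le C .
\end{equation}

\emph{Step 2: the instruments are nearly valid.}
We show that, with probability tending to one,
\begin{equation}\label{valid}
\max_D\max_{i\in D}|M_i^D-G_Db_i|\le C\delta .
\end{equation}
Fix $(D,i)$ and drop these indices from $x,a,u,e$. All sums in this step are over the afternoon. Each summand of $M_i^D$ has norm at most $\theta_2\sqrt{g/\log p}$, so the windows that are not clean contribute $O(\sqrt g)$. Over the clean windows, the conditional second moments sum to at most $Cg$, by \eqref{energy}. Inequality \eqref{pin} gives
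\[
\Big|M_i^D-\sum_k\nolimits^\circ\E_k\big[\psi_{1/\sqrt{\log p}}(x_k)z_k\big]\Big|\le C\sqrt{g\log p}
\]
with probability at least $1-2p^{-r-2}$. A union bound covers all pairs $(D,i)$. By \eqref{psi} and \eqref{energy}, removing this truncation changes the sum by at most
\[
\theta_2\sqrt{g\log p}\,\sum_k\nolimits^\circ\E_kx_k^2\le C\sqrt{g\log p}.
\]

It remains to study $\sum^\circ\E_k[x_kz_k]$. By \eqref{timing}, Lemma \ref{l1} and $Kg\le1$,
\[
\Big|\sum_k\nolimits^\circ a_k\E_kz_k-G_Db_i\Big|\le C\sqrt g\sum_k(\varrho_k+\Lambda_k)\le C\sqrt{g\log p}.
\]
Let $u_k'\in\mathbb R^p$ be the contribution of $U$ to $y_k$, and put $z_k^0=\psi_{\theta_2\sqrt g}(W^\top(y_k-u_k'))$. Given $\GG$ and the past, $z_k^0$ depends only on noise of color 2. It is therefore independent of $u_k+e_k$, and $\E_k[(u_k+e_k)z_k^0]=0$. Also $|z_k-z_k^0|\le|W^\top u_k'|$. Assumption \ref{a1}(c), applied to each column of $W$, gives
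\[
\sum_k\E_k|W^\top u_k'|^2\le\sum_{l\le K}\sum_{j,j'}|W_{jl}|\,\bar\Sigma_{jj'}\,|W_{j'l}|\le s|W|^2\le\theta_1^2s/p .
\]
By \eqref{energy} and the Cauchy--Schwarz inequality, $|\sum^\circ\E_k[(u_k+e_k)z_k]|\le C\sqrt{s/p}$. This proves \eqref{valid}.

\emph{Step 3: the regression.}
By the Cauchy--Binet formula, the squared determinants of $[b_j]_{j\in P'}$, summed over all sets $P'$ of size $r$, equal $\det(B^\top B)\ge(p/L)^r$. One of them is therefore at least $L^{-r}$. Since the entries are bounded, that matrix has $\sigma_r\ge c$. By \eqref{rel} and \eqref{valid}, the maximizing set $P$ satisfies $\sigma_r(H)\ge c$ as well.

For $D=P\cup\{i\}$, the matrix $N=[M_j^D]_{j\in P}$ equals $G_DH+O(\delta)$. Hence $\sigma_r(N)\ge c$ and $|M_i^D-NH^{-1}b_i|\le C\delta$. It follows that $|\hat b_i-H^{-1}b_i|\le C\delta$, uniformly in $i$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

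\begin{proof}
Let $\mathcal K$ be generated by $\GG$, $U$ and the noise of colors 1 and 2. Both $\hat B$ and the event in Theorem \ref{t1} are $\mathcal K$-measurable, and we work on that event. Write $\Delta$ for the rate in \eqref{upper}. In this proof, $\Lambda_k$ is the integral of $\lambda$ over the blocks $k-3,\dots,k+1$.

\emph{Step 1: removing the jumps and rotating.}
Let $Q_k^0$ be \eqref{Q} computed with the same $\hat B$, but with $J$ subtracted from the observations. Then $Q_k=Q_k^0$ except for at most $5L$ indices. Every term retained in $\sum'$ thus has norm at most $\max_k|Q_k^0|$, and
\begin{equation}\label{trim}
\Big|Q-\sum_kQ_k^0\Big|\le15L\max_k|Q_k^0| .
\end{equation}
Put $\tilde b_i=H\hat b_i$. Replacing $\hat b_i$ by $\tilde b_i$ turns $Q_k^0$ into $\tilde Q_k=(H^{-1})^\top Q_k^0H^{-1}$, and $\hat b_i^\top Q_k^0\hat b_j=\tilde b_i^\top\tilde Q_k\tilde b_j$. The matrices $H$, $H^{-1}$ and $\langle F\rangle_1$ are bounded, and $|\tilde b_i-b_i|\le C\delta$. In view of \eqref{trim}, it suffices to prove
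\begin{equation}\label{goal}
\Big|\sum_k\tilde Q_k-\langle F\rangle_1\Big|+\max_k|\tilde Q_k|=O_P(\Delta).
\end{equation}

\emph{Step 2: decomposition.}
In any block, at most $2\kappa p$ assets have fewer than $m_h/2$ observations of color 0. So $S_k$ omits at most $11\kappa p$ assets, and $p^{-1}\sum_{i\in S_k}b_ib_i^\top\succeq I/(2L)$. For $i\in S_k$, define the non-random weights $w_{ki}=(\sum_{j\in S_k}b_jb_j^\top)^{-1}b_i$. Define $\tilde w_{ki}$ in the same way from the $\tilde b_j$. Then
\[
\sum_{i\in S_k}w_{ki}b_i^\top=I,\qquad |w_{ki}|\le C/p,\qquad |\tilde w_{ki}-w_{ki}|\le C\delta/p .
\]
Write the two vectors in \eqref{Q} so that
\[
\tilde Q_k=(\varphi_k+\rho_k+e_k)(\varphi_k'+\rho_k'+e_k')^\top .
\]
Here $\varphi_k,\varphi_k'$ come from applying the weights $w$ to $BF$, and $e_k,e_k'$ come from applying the weights $\tilde w$ to the noise.

Each remainder $\rho_k,\rho_k'$ has three parts. The weights $w$ applied to the drift give at most $C\Lambda_k$. The weights $w$ applied to $U$ give terms whose squares have expected sum at most $Cp^{-2}\sum_{i,j}\bar\Sigma_{ij}\le Cs/p$. Finally, $\tilde w-w$ multiplies only differences of block means of the same asset. This part is at most $C\delta p^{-1}\sum_io_{ik}$, where $o_{ik}$ is the oscillation of $X_i-J_i$ on the five blocks. Doob's inequality gives $\E\sum_ko_{ik}^2\le C$. With \eqref{lam}, we obtain
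\begin{equation}\label{rem}
\sum_k(|\rho_k|^2+|\rho_k'|^2)=O_P(\delta^2+h^{2-2/\alpha}).
\end{equation}

\emph{Step 3: the factor term.}
Applying the weights $w_{ki}$ to the means of $b_i^\top F$ in block $l$ gives $\int\Phi_{k,l}\,dF$. Here $\Phi_{k,l}$ is a bounded non-random matrix function, equal to $I$ before block $l$ and to $0$ after it. Thus $\varphi_k=\int\phi_k\,dF$ and $\varphi_k'=\int\phi_k'\,dF$, where
\[
\phi_k=\Phi_{k,k+1}-\Phi_{k,k-2},\qquad
\phi_k'=(\Phi_{k,k}-\Phi_{k-1,k-1})-(\Phi_{k,k-3}-\Phi_{k-1,k-3}).
\]
The first bracket in $\phi_k'$ is supported on blocks $k-1$ and $k$, where $\phi_k=I$. The second is supported on block $k-3$, where $\phi_k=0$. The following sum therefore telescopes:
\[
\sum_k\int\phi_k\vartheta\phi_k'^\top=\int\vartheta\,(\Phi_{k_1,k_1}-\Phi_{4,4})^\top=\langle F\rangle_1+O(h^{1-1/\alpha}).
\]
The last equality holds because $\Phi_{k_1,k_1}-\Phi_{4,4}=I$ outside a set of measure at most $7h$.

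The matrix $\varphi_k\varphi_k'^\top-\int\phi_k\vartheta\phi_k'^\top$ is $\FF_{(k+1)h}$-measurable and is centered given $\FF_{(k-4)h}$. Such terms are orthogonal when their indices differ by at least five. By BDG, each has second moment at most $C\,\E\Lambda_k^2$. Hence \eqref{lam} gives
\begin{equation}\label{fac}
\sum_k\varphi_k\varphi_k'^\top=\langle F\rangle_1+O_P(h^{1-1/\alpha}).
\end{equation}
BDG and \eqref{lam} also give
\begin{equation}\label{four}
\sum_k(|\varphi_k|^2+|\varphi_k'|^2)=O_P(1),\qquad
\sum_k(|\varphi_k|^4+|\varphi_k'|^4)=O_P(h^{2-2/\alpha}).
\end{equation}
Put $v_k=\varphi_k+\rho_k$ and $v_k'=\varphi_k'+\rho_k'$. By \eqref{rem}--\eqref{four} and the Cauchy--Schwarz inequality,
\begin{equation}\label{sig}
\sum_kv_kv_k'^\top=\langle F\rangle_1+O_P(\Delta),\qquad
\sum_k(|v_k|^4+|v_k'|^4)=O_P(\Delta^2).
\end{equation}

\emph{Step 4: the noise term.}
Let $\zeta_k=\tilde Q_k-v_kv_k'^\top=v_ke_k'^\top+e_kv_k'^\top+e_ke_k'^\top$, and condition on $\mathcal K$. The vectors $e_k$ and $e_k'$ are centered, and they are independent because they use disjoint blocks. So each $\zeta_k$ is centered, and $\zeta_k,\zeta_l$ are independent when $|k-l|\ge5$.

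Every noise variable enters with a coefficient of norm at most $C/(pm_h)$. By Assumption \ref{a1}(d),
\[
\E(|e_k|^2+|e_k'|^2\mid\mathcal K)\le N_k:=\frac{C\nu}{pm_h}\,\bar\eta_k,\qquad
\bar\eta_k=\frac1{pm_h}\sum_{i\in A}\sum_j\eta_{ij},
\]
where $j$ runs over the cells of the five blocks. Jensen's inequality and Assumption \ref{a2}(b) give $\sum_k\bar\eta_k^\beta\le C/h$. Since $\beta\le2$,
\[
\Big(\sum_kN_k^2\Big)^{1/2}\le\Big(\sum_kN_k^\beta\Big)^{1/\beta}\le\frac{C\nu}{np}\,h^{-1-1/\beta}.
\]
Consequently,
\[
\E\Big(\Big|\sum_k\zeta_k\Big|^2+\max_k|\zeta_k|^2\,\Big|\,\mathcal K\Big)
\le C\sum_k(|v_k|^4+|v_k'|^4+N_k^2)=O_P(\Delta^2).
\]
Together with \eqref{sig}, this proves \eqref{goal} and hence \eqref{upper}.

For $h=3\lceil nh_*\rceil/n$, we have $h_*\le h\le6h_*$ and $\nu/(np)\le h^{2-1/\alpha+1/\beta}$. Therefore $\Delta\le CR(\alpha,\beta)$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

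\begin{proof}
It suffices to prove the bound separately for each of the three terms in \eqref{rate}. Choose $r$ disjoint groups of $\lceil p/L\rceil$ assets, and label the assets so that 1 and 2 belong to the first group. In the \emph{baseline} model, $b_i$ is the $l$-th unit vector for $i$ in group $l$, and is zero outside the groups. The factor $F$ is a standard Brownian motion, and all other terms vanish. Let $F_0$ be another independent standard Brownian motion. In every model below, the $L^\alpha$ norm of $\lambda$ is at most $r+2$, so Assumption \ref{a2}(a) holds.

\emph{Step 1: the term $n^{-1/4}\sqrt{\log p}$.}
Add to the baseline an independent standard Brownian motion $U$ and independent $N(0,1)$ noise. Call the law of the data $\mathbb P_0$. For $i$ in the first group, obtain $\mathbb P_i$ by multiplying $b_i$ by $1+a$, where $0<a\le1$. These models belong to $\PP(2,2)$, and their targets are at least $2a$ apart.

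Revealing $F$ can only increase the Kullback--Leibler divergence. Therefore
\[
\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le\tfrac12a^2\tr\{\Omega(\Omega+I)^{-1}\},
\]
where $\Omega$ is the covariance matrix of a Brownian motion at the observation times of asset $i$. Condition that Brownian motion on its values at $\lceil\sqrt n\rceil$ equally spaced times. This writes $\Omega$ as the sum of two positive semi-definite matrices, one of rank at most $\lceil\sqrt n\rceil$ and one of trace at most $\sqrt n$. By Weyl's inequality, $\tr\{\Omega(\Omega+I)^{-1}\}\le3\sqrt n$.

By Fano's inequality, every test among the $\mathbb P_i$ has maximal error probability at least
\[
1-\frac{\frac32a^2\sqrt n+\log2}{\log\lceil p/L\rceil}.
\]
For $a=\frac13n^{-1/4}\sqrt{\log p}$ and large $p$, this exceeds $1/2$.

\emph{Step 2: the term $\sqrt{s/p}$.}
Let $a=\frac12\sqrt{s/p}\le\frac12$. Add to the baseline $U_1=F_0/2$, and $U_i=aF_0$ for the other assets in the first group. Then $\|\bar\Sigma\|_2\le s$ and $\Theta_{12}=1$.

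The same prices have a second representation. Take $F_1+aF_0$ as the first factor, and give asset 1 the loading $(1+a/2)/(1+a^2)\ge1$ on it. The residual of asset 1 is a Brownian motion independent of the factors, with variance at most $1/4$. All other residuals vanish, and now $\Theta_{12}=1+a/2$. Both models belong to $\PP(2,2)$ and give the same data. Under one of them, the error is at least $a/4$ with probability at least $1/2$.

\emph{Step 3: the term $h_*^{1-1/\alpha}$.}
Put $h=\lfloor nh_*\rfloor/n\in[h_*/2,h_*]$ and $v=h^{1-1/\alpha}/162$. Let $T$ be the first time at which $|F_0|=3\sqrt h$, and define the burst
\[
\Psi(t)=\sqrt{v/h}\;F_0(t\wedge h\wedge T).
\]
Then $\Psi^2\le9v$. By Doob's inequality, $\langle\Psi\rangle_1=v$ with probability at least $8/9$.

The first model is the baseline with $F_1+\Psi$ in place of $F_1$. It has no noise, belongs to $\PP(\alpha,2)$, and has $\Theta_{12}=1+\langle\Psi\rangle_1$. The second model keeps the baseline factors, so that $\Theta_{12}=1$, and takes $\GG=\sigma(F,\Psi)$. It imitates the burst on the first group in one of two ways.

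Suppose $h_*=1/n$. Let $J$ jump once before the first observation time, so that $J_i=\Psi(\tau_{i1})$ for each asset of the group that trades in the first cell. Let it jump again between time $h$ and the next later observation, so that $J_i=\Psi(h)$ on the whole group. This model belongs to $\PP(2,2)$ and gives exactly the data of the first model.

Suppose $h_*>1/n$. Keep only the second jump. Divide the first group into at most $2p/\nu$ clusters of size at most $\nu$. For its observations in the cells $j\le nh$, set
\[
\epsilon_{ij}=\Psi(\tau_{ij})\,(1-\chi_{ij}/\pi),\qquad \pi=\frac{\nu}{18nph}.
\]
The $\chi_{ij}$ are Bernoulli$(\pi)$ variables, independent of $\GG$. They are equal within a cluster and cell, and independent otherwise. All other noise is zero. Given $\GG$, the noise is centered, and Assumption \ref{a1}(d) follows from the Cauchy--Schwarz inequality within clusters. Since $h\le h_*$,
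\[
\eta_{ij}\le9v/\pi=(np/\nu)\,h^{2-1/\alpha}\le h^{-1/\beta}.
\]
Thus $n^{-1}\sum_j\eta_{ij}^\beta\le1$, and the model belongs to $\PP(2,\beta)$. With probability at least $1-(2p/\nu)nh\pi=8/9$, all $\chi_{ij}$ vanish. The data then coincide with those of the first model.

In both cases, with probability at least $7/9$, the two models give the same data while their targets differ by $v$. Under one of them, any estimator errs by at least $v/2$ with probability at least $7/18$. This proves \eqref{lower}.

\emph{Step 4: Gaussian models.}
The models of Steps 1 and 2 are Gaussian, so only Step 3 must be replaced. Take $h$ as above. In the baseline, give $F_1$ the spot variance $h^{-1/\alpha}$ on $(0,h]$ under one hypothesis, and $2h^{-1/\alpha}$ under the other. Under both, add $N(0,h^{-1/\beta})$ noise to the first group on $(0,h]$, equal within a cluster and cell and independent otherwise. If $\nu=1$ or all $\tau_{ij}=j/n$, there are at most $2nph/\nu$ distinct noisy observations.

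Reveal $F_1$ on $[h,1]$ and all the other factors. Recall that $\mathrm{KL}\{N(0,1+x),N(0,1)\}\le x^2/4$ for $x\ge0$. The revealed variables thus contribute at most $1/4$ to the divergence. Given them, the noisy observations have the same mean under both hypotheses. Their covariance matrices are $h^{-1/\beta}(I+\Omega')$ and $h^{-1/\beta}(I+2\Omega')$, where $\Omega'$ is a scaled Brownian bridge covariance with
\[
\tr\Omega'\le\frac{2nph}{\nu}\cdot\frac{h^{1-1/\alpha+1/\beta}}4\le\frac12 .
\]
An eigenvalue $x$ of $\Omega'$ contributes at most $\frac14\{x/(1+x)\}^2\le x/4$. The total divergence is therefore below $1/2$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of the hypotheses. The targets differ by $h^{1-1/\alpha}$, which completes the proof.
\end{proof}

\subsection{Proofs of Proposition \ref{p1} and Theorem \ref{t4}}

\begin{proof}[Proof of Proposition \ref{p1}]
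We have $0\preceq\Sigma\preceq\langle U\rangle_1$, and the entries of $\langle U\rangle_1$ are dominated in absolute value by those of $\bar\Sigma$. Hence $|\Sigma|^2\le\|\Sigma\|_2\tr\Sigma\le sLp$, and $p^{-1}|\Sigma|\le C\delta$. The first claim now follows from Theorem \ref{t2}.

For the second claim, put $i$ and $j$ in the first group and repeat Step 3 of the previous proof, with $p/\nu$ replaced by 1 in $h_*$ and $\pi$. Then $h_*>1/n$. Give the imitating noise only to assets $i$ and $j$, each forming its own cluster. With probability at least $7/9$, their observations coincide in the two models, while the two values of $\Gamma_{ij}$ differ by $v\ge cn^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
If $\alpha=\beta$, then $\lceil nh_*\rceil=\lceil\sqrt{n\nu/p}\,\rceil$, so (a) follows from Theorems \ref{t2} and \ref{t3}. For (b), put $\alpha=\alpha_1\wedge\alpha_2$ and $\beta=\beta_1\wedge\beta_2$. Then
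\[
\PP(\alpha,2)\cup\PP(2,\beta)\subset\PP(\alpha_1,\beta_1)\cup\PP(\alpha_2,\beta_2)\subset\PP(\alpha,\beta).
\]
Apply Theorem \ref{t3} to the class on the left and Theorem \ref{t2} to the class on the right.
\end{proof}

\end{document}
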